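# ITERATIVELY REWEIGHTED LEAST SQUARES MINIMIZATION WITH INCORRECT PRIOR INFORMATION: A LOWER BOUND FOR ALL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 2011, Popov studied an iteratively reweighted least squares (IRLS) algorithm that gives a weight $\tau\le 10^{-2}$ to positions believed to lie in the support of the signal. He assumed this belief to be correct. Miosso et al. had reported that errors in such information can be offset by additional measurements. In this paper, we determine how many are needed in the worst case, up to a factor of order $\log(1/\tau)$.

Consider $L$-sparse signals of length $N\ge L\tau^{-2}$. For every matrix with at most $cL\tau^{-2}\log(N/L)/\log(1/\tau)$ rows, we find a signal and a set of wrong positions that defeat weighted $l_1$-minimization. The number of these positions is bounded independently of $N$. The IRLS algorithm then fails from suitable initial weights. If the rank of the matrix exceeds $L$ and $L\ge5$, we also obtain failure from all initial weights for almost every small perturbation of the signal. In the other direction, $CL\tau^{-2}\log(N/L)$ rows suffice for weighted $l_1$-minimization.

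The proof rests on a new lower bound for the null space property. This bound also determines the number of measurements for deterministic $l_1/l_1$ recovery of order $K$ with factor $1+\gamma$, up to a factor of order $\log(1/\gamma)$, when $\gamma\le1/4$ and $N\ge2K\gamma^{-2}$.

# CHAPTER 1: INTRODUCTION TO MEASUREMENT BOUNDS

Compressive sensing recovers a vector $x\in\mathbb R^N$ with few nonzero components from the data

$$y=\Phi x, \tag{1.1}$$

where $\Phi$ is a real $m\times N$ matrix with $m<N$. Dependent rows carry no information, so we assume that $\Phi$ has rank $m$. We write $\mathcal N$ for its null space and $F(y)$ for the set of solutions of (1.1).

A vector is $K$-sparse if it has at most $K$ nonzero components. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. The $j$-th largest absolute value of a component of $z$ is $r(z)_j$, and $\sigma_K(z):=\sum_{j>K}r(z)_j$. All logarithms are natural.

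The usual hypothesis on $\Phi$ is the *null space property* (NSP) of order $K$ with constant $\gamma$:

$$\|\eta_T\|_1\le\gamma\|\eta_{T^c}\|_1\quad\text{for all }\eta\in\mathcal N\text{ and }|T|\le K. \tag{1.2}$$

It underlies the convergence theory of IRLS due to Daubechies et al. [4], as well as the later results of Aravkin et al. [2] and Kümmerle et al. [8].

Matrices with this property can be obtained from the restricted isometry property. The following is a special case of a lemma in [4].

*If $\frac12\|z\|_2\le\|\Phi z\|_2\le\frac32\|z\|_2$ for all $(K+K')$-sparse $z$, then $\Phi$ has the NSP of order $K$ with constant $3\sqrt{K/K'}$.*

A normalized Gaussian matrix satisfies these inequalities for all $s$-sparse vectors with high probability once $m\ge Cs\log(eN/s)$ [3]. Thus $O(K\gamma^{-2}\log(N/K))$ rows suffice for (1.2).

Can a carefully designed matrix do much better? This question has been studied for *$l_1/l_1$ recovery*, where a map $D$ must satisfy

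$$\|z-D(\Phi z)\|_1\le(1+\gamma)\,\sigma_K(z)\quad\text{for all }z\in\mathbb R^N. \tag{1.3}$$

Indyk and Ružić [7] achieved (1.3) with $O(K\gamma^{-2}\log(N/K))$ rows. The best earlier lower bound known to us is due to Nelson, Nguyễn, and Woodruff [11].

*For small $\gamma$, and $N$ at least a constant multiple of $K\gamma^{-2}$, condition (1.3) requires*

$$m\ge c\left(\frac K{\gamma^2}+\frac K\gamma\log\frac{\gamma N}K\right). \tag{1.4}$$

For large $N$, the upper and lower bounds differ by a factor of order $1/\gamma$. We will see that incorrect prior information leads to values of $\gamma$ as small as $10^{-6}$, so this gap is substantial for our problem.

# CHAPTER 2: IRLS MINIMIZATION WITH PRIOR INFORMATION

Let $\Delta$ be a set of positions believed to lie in the support of $x$. Put $\tau_j=\tau$ for $j\in\Delta$ and $\tau_j=1$ otherwise, and let $z^\#:=(\tau_1z_1,\dots,\tau_Nz_N)$. *Weighted $l_1$-minimization* is the problem

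$$\min_{z\in F(y)}\|z^\#\|_1. \tag{2.1}$$

Popov [14] combined the weights of Miosso et al. [10] with the iteration of Daubechies et al. [4]. We state his algorithm with a general initial weight vector.

*Algorithm 1. Choose $w^0\in(0,\infty)^N$ and put $\varepsilon_0:=1$. For $n=0,1,\dots$, compute*

$$x^{n+1}:=\arg\min_{z\in F(y)}\sum_jw_j^nz_j^2,\qquad \varepsilon_{n+1}:=\min\left(\varepsilon_n,\frac{r((x^{n+1})_{\Delta^c})_{L+1}}N\right),$$

$$w_j^{n+1}:=\tau_j\left[(x_j^{n+1})^2+\varepsilon_{n+1}^2\right]^{-1/2}.$$

*If some $\varepsilon_n$ is zero, stop and extend the sequence by repeating $x^n$.*

In [14], $\tau$ lies between $10^{-6}$ and $10^{-2}$. The initial weights lie in the same range on $\Delta$ and equal 1 elsewhere. Theorem 2 of [14] asserts convergence and an error estimate when $\Delta$ is correct and $\Phi$ has the NSP of order $|\Delta|+L$. The thesis also recalls the observation of [10] that more measurements can compensate for an incorrect $\Delta$, but it does not pursue this case.

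Friedlander et al. [5] gave sufficient conditions for (2.1) to succeed with an inaccurate $\Delta$. Mansour and Saab [9] found a necessary and sufficient null space condition and verified it for Gaussian matrices. They also noted a lower bound of order $s\log(N/s)$ for $s$ errors, with $s$ at most the sparsity. That bound does not depend on the weight.

Our purpose is to find the dependence on $\tau$ that no matrix can avoid. The relevant quantity is

$$Q(\tau):=\frac{L\log(N/L)}{\tau^2\log(1/\tau)}. \tag{2.2}$$

Let $\tau\le1/100$ and $N\ge L\tau^{-2}$. In Chapter 4, we show that if $m\le10^{-6}Q(\tau)$, then (2.1) fails for some $L$-sparse signal and some set of wrong positions. For any $0<\delta\le1$, at most $C_\delta(L\tau^{-6})^{1+\delta}$ such positions are needed. We also show that every algorithm satisfying the weighted error estimate of [14] for sufficiently large sets $\Delta$ obeys a similar bound, even if $\Delta$ is always correct.

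The first step is the following improvement of (1.4).

*Theorem 1. Let $1\le K\le N$ and $0<\gamma\le1/4$. Suppose that $\Phi$ has the NSP of order $K$ with constant $\gamma$, or that (1.3) holds for some map $D$. Then*

$$m\ge\frac K{9\gamma^2}\left\lfloor\frac{\log\lfloor N/K\rfloor}{2\log(1/\gamma)}\right\rfloor. \tag{2.3}$$

For $N\ge2K\gamma^{-2}$, this bound has order $K\gamma^{-2}\log(N/K)/\log(1/\gamma)$. It dominates both terms of (1.4) up to a constant, and it reduces the gap to the upper bound from $1/\gamma$ to $\log(1/\gamma)$.

The denominator cannot be deleted in general. For $N=\lceil\gamma^{-3}\rceil$, Reed–Solomon codes give matrices with $O(\gamma^{-2})$ rows whose unit columns have inner products at most $\gamma$ in absolute value [11]. These matrices have the NSP of order 1 with constant $\gamma$.

For $K=1$, a bound of the order (2.3) follows by duality from Alon's rank bound for perturbed identity matrices [1]. See also Gluskin [6] for the related problem of widths of the octahedron. We use Alon's idea of raising the entries of a matrix to a power. The additional step is to multiply such powers over $K$ blocks of coordinates, which gains the full factor $K$.

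# CHAPTER 3: A LOWER BOUND FOR THE NULL SPACE PROPERTY

In this chapter, we prove Theorem 1. The two lemmas are stated in a form that will also serve in Chapter 4.

Let $A_1,\dots,A_\ell$ be disjoint blocks of $n$ indices each. A *transversal* $T=\{j_1,\dots,j_\ell\}$ contains one index $j_b$ from each block $A_b$. Given a space $W$ of vectors, we call $T$ *$g$-exposed* if some $u\in W$ satisfies

$$u_{j_b}\ne0\quad\text{and}\quad|u_i|\le g|u_{j_b}|\qquad\text{for all }b\text{ and all }i\in A_b\setminus\{j_b\}.$$

The first lemma shows that a space of small dimension exposes few transversals.

Lemma 3.1 *Let $\dim W\le m$ and $0<g<1$, and let $t\ge1$ be an integer with $ng^{2t}\ge1$. The fraction of transversals that are $g$-exposed is at most*

$$2^\ell\left[eg^2\left(1+\frac m{\ell t}\right)\right]^{\ell t}. \tag{3.1}$$

Outline of the Proof: Build a matrix indexed by the exposed transversals. Its off-diagonal entries are small, so its rank is large. Its columns are values of polynomials on $W$, which bounds its rank from above.

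Proof: Let $G$ be the set of $g$-exposed transversals, which we may assume to be nonempty. For each $T\in G$, choose a vector $u^T$ as in the definition. For $T=\{j_b\}$ and $T'=\{j_b'\}$ in $G$, put

$$P(T,T'):=\prod_{b=1}^\ell\left(\frac{u^T_{j_b'}}{u^T_{j_b}}\right)^t.$$

The diagonal entries of $P$ equal 1. In each row,

$$\sum_{T'\in G}P(T,T')^2\le\prod_{b=1}^\ell\sum_{i\in A_b}\left(\frac{u_i^T}{u^T_{j_b}}\right)^{2t}\le(1+ng^{2t})^\ell\le(2ng^{2t})^\ell. \tag{3.2}$$

Multiplying row $T$ by the nonzero number $\prod_b(u^T_{j_b})^t$ does not change the rank. After this is done for all rows, column $T'$ lists the values of $u\mapsto\prod_bu_{j_b'}^t$ at the points $u^T$. This function is a homogeneous polynomial of degree $\ell t$ on $W$. Hence

$$\operatorname{rank}P\le\binom{m+\ell t-1}{\ell t}\le\left[e\left(1+\frac m{\ell t}\right)\right]^{\ell t}. \tag{3.3}$$

The trace of a matrix is at most the sum of its singular values. The Cauchy–Schwarz inequality and (3.2) therefore give

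$$|G|^2=(\operatorname{tr}P)^2\le\operatorname{rank}P\cdot\sum_{T,T'}P(T,T')^2\le\operatorname{rank}P\cdot|G|\,(2ng^{2t})^\ell.$$

Divide by $|G|n^\ell$ and use (3.3). □

The next lemma links null vectors to vectors in the row space. We write $a_+:=\max(a,0)$.

Lemma 3.2 *Let $\Psi$ be a real matrix with row space $W$, let $T$ be a set of column indices, and let $\gamma>0$. The following two values are attained and equal:*

$$\max\Big\{\sum_{j\in T}\xi_j-\gamma\|\xi_{T^c}\|_1:\ \Psi\xi=0,\ \ 0\le\xi_j\le1\text{ for }j\in T\Big\}, \tag{3.4}$$

$$\min\Big\{\sum_{j\in T}(1-u_j)_+:\ u\in W,\ \ |u_i|\le\gamma\text{ for }i\notin T\Big\}. \tag{3.5}$$

Proof: Problem (3.4) can be written as a linear program. It is feasible, and its value is at most $|T|$. Attaching a multiplier to $\Psi\xi=0$ gives the Lagrangian

$$\sum_{j\in T}(1-u_j)\xi_j-\sum_{i\notin T}(\gamma|\xi_i|+u_i\xi_i),\qquad u\in W.$$

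Its supremum under the remaining constraints is $\sum_{j\in T}(1-u_j)_+$ if $|u_i|\le\gamma$ for all $i\notin T$, and is infinite otherwise. The claim follows from linear programming duality. □

Proof of Theorem 1: If (1.3) holds, then $D(0)=0$. For $\eta\in\mathcal N$ and $|T|\le K$, we get $\|\eta\|_1\le(1+\gamma)\|\eta_{T^c}\|_1$, which is (1.2). It therefore suffices to treat the NSP.

Put $n:=\lfloor N/K\rfloor$ and $t:=\lfloor\log n/(2\log(1/\gamma))\rfloor$. We may assume that $t\ge1$. Choose $K$ disjoint blocks of size $n$, and let $W$ be the row space of $\Phi$.

By the NSP, the value (3.4) is zero for every transversal $T$. Lemma 3.2 then provides $u\in W$ with $u_j\ge1$ on $T$ and $|u_i|\le\gamma$ elsewhere. Thus every transversal is $\gamma$-exposed. Since $n\gamma^{2t}\ge1$, Lemma 3.1 yields

$$e\gamma^2\left(1+\frac m{Kt}\right)\ge2^{-1/t}\ge\frac12.$$

As $\gamma\le1/4$, we conclude that

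$$m\ge\frac{Kt}{\gamma^2}\left(\frac1{2e}-\frac1{16}\right)\ge\frac{Kt}{9\gamma^2}.\qquad∎$$

# CHAPTER 4: THE COST OF INCORRECT PRIOR INFORMATION

For a matrix with few rows, Theorem 1 supplies a null vector with a noticeable share of its norm on $L$ positions. To defeat (2.1), we also need nearly all of the remaining norm to lie on a small set, which will serve as $\Delta$. The first lemma achieves this with a set of size at most $m$.

Lemma 4.1 *Let $0<\lambda\le1/100$, $N\ge L\lambda^{-2}$, and $m\le Q(\lambda)/300$. There is an $\eta\in\mathcal N$ with at most $m+1$ nonzero components such that*

$$\|\eta_T\|_1>2\lambda\|\eta_{T^c}\|_1, \tag{4.1}$$

*where $T$ consists of the positions of its $L$ largest components in absolute value.*

Proof: We have $\lfloor N/L\rfloor\ge(2\lambda)^{-2}$ and $\log\lfloor N/L\rfloor\ge\frac12\log(N/L)$. Moreover, $\lfloor a\rfloor\ge a/2$ for $a\ge1$. With $K=L$ and $\gamma=2\lambda$, the right side of (2.3) is therefore at least $Q(\lambda)/288$. Hence this NSP fails.

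It follows that the convex function $\sum_{j\le L}r(\eta)_j$ exceeds $\gamma/(1+\gamma)$ somewhere on the polytope $\{\eta\in\mathcal N:\|\eta\|_1\le1\}$. It then does so at a vertex $\eta$, and (4.1) holds there.

Suppose that $\eta$ had at least $m+2$ nonzero components. Then some nonzero $h\in\mathcal N$ supported on these positions would be orthogonal to $\operatorname{sign}(\eta)$. For small $a>0$, both vectors $\eta\pm ah$ would lie in the polytope, which is impossible at a vertex. □

To make the size of $\Delta$ independent of $N$, we need a large family of null vectors. The following lemma provides one.

Lemma 4.2 *Let $0<\gamma\le1/8$. Let $\Psi$ have $m$ rows and $Ln$ columns, divided into $L$ blocks of size $n\ge\gamma^{-32}$. Suppose that*

$$m\le\frac{L\log n}{3000\,\gamma^2\log(1/\gamma)}. \tag{4.2}$$

*Then for at least half of the transversals $T$, there is a vector $\xi$ with*

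$$\Psi\xi=0,\qquad0\le\xi_j\le1\ \ (j\in T),\qquad\sum_{j\in T}\xi_j\ge\frac L2,\qquad\|\xi_{T^c}\|_1\le\frac L{2\gamma}. \tag{4.3}$$

Proof: If the value (3.4) is at least $L/2$, a maximizer satisfies (4.3). Call the other transversals exceptional.

For an exceptional $T$, Lemma 3.2 gives a vector $u$ in the row space with $|u_i|\le\gamma$ off $T$ and $\sum_{j\in T}(1-u_j)_+<L/2$. Fewer than $2L/3$ indices of $T$ can have $u_j<1/4$. Thus at least $\ell:=\lceil L/3\rceil$ of them have $u_j\ge1/4$. The restriction of $T$ to some $\ell$ blocks is therefore $g$-exposed, with $g:=4\gamma\le1/2$.

Put $t:=\lfloor\log n/(2\log(1/\gamma))\rfloor$. Then

$$ng^{2t}\ge1,\qquad t\ge16,\qquad t\ge\frac{0.4\log n}{\log(1/\gamma)}.$$

By (4.2), we have $\gamma^2m/(\ell t)\le1/400$, so

$$eg^2\left(1+\frac m{\ell t}\right)\le\frac e4+\frac{16e}{400}<0.8.$$

There are at most $2^L\le8^\ell$ choices of the $\ell$ blocks. By Lemma 3.1, the exceptional fraction is at most $(16\cdot0.8^{16})^\ell<1/2$. □

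We will use Pisier's theorem on regular $M$-ellipsoids [13]. Let $\operatorname{cov}(U,V)$ be the least number of translates of $V$ that cover $U$.

*For each $0<\alpha<2$, there is a constant $\kappa=\kappa(\alpha)\ge1$ with the following property. Every origin-symmetric convex body $B\subset\mathbb R^m$ admits an origin-centered ellipsoid $E$ such that*

$$\max\{\operatorname{cov}(B,\rho E),\ \operatorname{cov}(E,\rho B)\}\le\exp(\kappa m\rho^{-\alpha})\quad\text{for all }\rho\ge1. \tag{4.4}$$

The next lemma is the central step of this chapter.

Lemma 4.3 *For each $0<\delta\le1$, there is a constant $c_\delta\ge1$ with the following property. Let $0<\lambda\le1/100$, $0<\theta\le1/10$, $N\ge L\lambda^{-2}$, and $m\le10^{-6}Q(\lambda)$. Then there are $\eta\in\mathcal N$ and disjoint sets $T,\Delta$ with $|T|=L$ and $\eta_T\ne0$ such that*

$$|\Delta|\le c_\delta\theta^{-2}(L\lambda^{-6})^{1+\delta},\qquad\lambda\|\eta_\Delta\|_1\le\tfrac56\|\eta_T\|_1,\qquad\|\eta_{(T\cup\Delta)^c}\|_1\le\theta\|\eta_T\|_1. \tag{4.5}$$

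Outline of the Proof: Select many columns that are close together in the norm of Pisier's ellipsoid. Apply Lemma 4.2, and make the resulting null vectors sparse by Maurey's sampling method [12]. Sampling introduces errors, but these errors fall into few small cells. Subtract two vectors whose errors share a cell.

Proof: If $m\le L\lambda^{-6}$, use Lemma 4.1 with $\Delta:=\operatorname{supp}(\eta)\setminus T$. Assume now that $m>L\lambda^{-6}$, and put $\nu:=N/L$ and $\gamma:=12\lambda<1/8$. The two bounds on $m$ imply $\nu\ge\lambda^{-64}\ge\gamma^{-64}$. We also have

$$m\le\frac{L\log\nu}{6000\,\gamma^2\log(1/\gamma)}\le L\gamma^{-2}\log\nu. \tag{4.6}$$

*Step 1: Choice of columns.* Let $B:=\{\Phi b:\|b\|_1\le1\}$. Take $E$ from (4.4) with $\alpha:=2/(1+\delta)$, and let $|\cdot|_E$ be the Euclidean norm with unit ball $E$. Put

$$\rho:=(4\kappa L\gamma^{-2})^{1/\alpha},\qquad\rho':=(80\kappa\gamma^{-2})^{1/\alpha},\qquad n:=\lceil\nu^{1/2}\rceil.$$

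By (4.4) and (4.6),

$$\operatorname{cov}(B,\rho E)\le\nu^{1/4},\qquad\operatorname{cov}(E,\rho'B)\le\nu^{L/80}\le n^{L/40}. \tag{4.7}$$

All columns $\varphi_j$ of $\Phi$ lie in $B$. Hence one translate of $\rho E$ contains at least $L\nu^{3/4}\ge Ln+1$ of them. Choose one of their indices, $j_0$, and arrange $Ln$ of the others in $L$ blocks of size $n$.

Let $\Psi$ have the columns $\psi_j:=\varphi_j-\varphi_{j_0}$ for $j$ in these blocks. Then $|\psi_j|_E\le2\rho$. Since $n\ge\gamma^{-32}$ and (4.6) implies (4.2), Lemma 4.2 applies to $\Psi$. Call a transversal good if it admits a vector satisfying (4.3).

*Step 2: Sampling.* Put $s:=\lceil(8\rho\rho'/(\gamma\theta))^2\rceil$. For a good $T$, take $\xi$ as in (4.3) and let $a:=\xi_{T^c}$. If $a=0$, put $\tilde a:=0$. Otherwise, consider the random vector that equals $\|a\|_1\operatorname{sign}(a_i)e_i$ with probability $|a_i|/\|a\|_1$, where $e_i$ is a coordinate vector. Its mean is $a$. The average $\tilde a$ of $s$ independent copies satisfies

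$$\mathbb E\,|\Psi(\tilde a-a)|_E^2\le\frac{(2\rho\|a\|_1)^2}s\le\left(\frac{\theta L}{8\rho'}\right)^2.$$

Fix an outcome within this bound, and set $v^T:=\xi_T+\tilde a$. The vector $\tilde a$ is $s$-sparse, vanishes on $T$, and has $l_1$-norm at most $L/(2\gamma)$. Since $\Psi\xi=0$,

$$\Psi v^T=\Psi(\tilde a-a)\in\frac{\theta L}{8\rho'}E.$$

*Step 3: Choice of two transversals.* By (4.7), the last ellipsoid is covered by at most $n^{L/40}$ translates of $(\theta L/8)B$. One translate therefore contains $\Psi v^T$ for all $T$ in a family $\mathcal G$ of good transversals with

$$|\mathcal G|\ge\tfrac12n^{L-L/40}>n^{L-L/20}.$$

Here we used $n\ge8^{32}$.

Fix $T'\in\mathcal G$ and let $H:=\{j:|v_j^{T'}|>1/10\}$. Since $\|v^{T'}\|_1\le L+L/(2\gamma)$, we have $|H|\le7L/\gamma$. Put $q:=\lfloor L/10\rfloor+1$. The number of transversals with at least $q$ indices in $H$ is at most

$$\binom{|H|}qn^{L-q}\le\left(\frac{70e}\gamma\right)^qn^{L-q}\le n^{L-q/2}\le n^{L-L/20}.$$

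Thus some $T\in\mathcal G$ has $|T\cap H|\le L/10$. For $d:=v^T-v^{T'}$, we obtain

$$\|d_T\|_1\ge\sum_{j\in T\setminus H}\left(v_j^T-\frac1{10}\right)\ge\frac L2-\frac L{10}-\frac L{10}=\frac{3L}{10}. \tag{4.8}$$

Moreover,

$$\|d_{T^c}\|_1\le L+\frac L\gamma,\qquad\|d\|_1\le2L+\frac L\gamma,\qquad\Psi d\in\frac{\theta L}4B. \tag{4.9}$$

*Step 4: The null vector.* Extend $d$ by zeros to $\mathbb R^N$ and put $\hat d:=d-(\sum_jd_j)e_{j_0}$, so that $\Phi\hat d=\Psi d$. By (4.9), there is a vector $b$ with $\Phi b=\Phi\hat d$ and $\|b\|_1\le\theta L/4\le L/40$. Set

$$\eta:=\hat d-b\in\mathcal N,\qquad\Delta:=\operatorname{supp}(\hat d)\setminus T.$$

From (4.8) and (4.9),

$$\|\eta_T\|_1\ge\frac L4,\qquad\|\eta_\Delta\|_1\le3L+\frac{2L}\gamma+\frac L{40}\le\frac{5L}{2\gamma},\qquad\|\eta_{(T\cup\Delta)^c}\|_1\le\frac{\theta L}4.$$

Since $\gamma=12\lambda$, the two norm inequalities in (4.5) follow. Finally, $|\Delta|\le2s+L+1$ and $(\rho\rho')^2=(320\kappa^2L\gamma^{-4})^{1+\delta}$, which gives the bound on $|\Delta|$. □

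To pass from (2.1) to Algorithm 1, we need some facts from [4] and [14]. We include their proof to make clear that they require neither the NSP nor a correct $\Delta$. Let

$$f_\varepsilon(z):=\sum_j\tau_j(z_j^2+\varepsilon^2)^{1/2},\qquad J(z,w,\varepsilon):=\frac12\sum_j\left[(z_j^2+\varepsilon^2)w_j+\frac{\tau_j^2}{w_j}\right].$$

Lemma 4.4 *For any $y$, $\Delta$, and $w^0$, put $\varepsilon:=\lim\varepsilon_n$.*

*(i) The sequence $f_{\varepsilon_n}(x^n)$, $n\ge1$, is nonincreasing. It is bounded by $J(z,w^0,1)$ for every $z\in F(y)$.*

*(ii) If $\varepsilon>0$, then $x^n$ converges to the minimizer $x^\varepsilon$ of $f_\varepsilon$ on $F(y)$, and $N\varepsilon\le r((x^\varepsilon)_{\Delta^c})_{L+1}$.*

*(iii) If $\varepsilon=0$, then some cluster point of $(x^n)$ has at most $L$ nonzero components outside $\Delta$.*

Proof: We have $f_\varepsilon(z)=\inf_{w>0}J(z,w,\varepsilon)$, and the weights of Algorithm 1 attain this infimum. The vector $(w_j^nx_j^{n+1})_j$ is orthogonal to $\mathcal N$. Hence, for $z\in F(y)$,

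$$f_{\varepsilon_{n+1}}(x^{n+1})\le J(x^{n+1},w^n,\varepsilon_n)=J(z,w^n,\varepsilon_n)-\frac12\sum_jw_j^n(z_j-x_j^{n+1})^2.$$

Taking first $n=0$, and then $z=x^n$ for $n\ge1$, proves (i). Thus the iterates are bounded and the weights are bounded away from zero. Summing over $n$ shows that $x^{n+1}-x^n\to0$.

If $\varepsilon>0$, the orthogonality relation passes to the limit along convergent subsequences. Every cluster point is then a stationary point on $F(y)$ of the strictly convex function $f_\varepsilon$. Together with the update rule for $\varepsilon_n$, this proves (ii).

If $\varepsilon=0$, either the algorithm stops or $\varepsilon_n$ decreases strictly infinitely often. At each strict decrease, $r((x^n)_{\Delta^c})_{L+1}=N\varepsilon_n$. This proves (iii). □

Call $(x,\Delta)$ a *misleading pair* if $x$ has exactly $L$ nonzero components, none of them in $\Delta$, and some $\zeta\in F(\Phi x)$ satisfies

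$$\|\zeta^\#\|_1\le0.94\,\|x\|_1. \tag{4.10}$$

For such a pair $x^\#=x$, so $x$ does not solve (2.1). Rescaling $x$ preserves the property. We can now prove the main result.

*Theorem 2. Let $0<\tau\le1/100$, $L\ge1$, $N\ge L\tau^{-2}$, and $0<\delta\le1$. Statements (i)–(iii) hold for every $m\times N$ matrix $\Phi$ of rank $m$.*

*(i) If $m\le Q(\tau)/300$, there is a misleading pair with $|\Delta|\le m$. If also $5\le L<m$, there is one with $|\Delta|+L<m$.*

*(ii) If $m\le10^{-6}Q(\tau)$, there is a misleading pair with $|\Delta|\le C_\delta(L\tau^{-6})^{1+\delta}$, where $C_\delta$ depends only on $\delta$.*

*(iii) Let $(x,\Delta)$ be a misleading pair, scaled so that $\|x\|_1\ge100(N+1)$. For $y=\Phi x$ and suitable $w^0$, every iterate of Algorithm 1 satisfies $\|x^n-x\|_1\ge\|x\|_1/20$. If $|\Delta|+L<m$, then for almost every $h$ with $\|h\|_1\le1$ and for every $w^0$, Algorithm 1 with $y=\Phi(x+h)$ converges to a vector $\bar x$ with $\|\bar x-x\|_1\ge\|x\|_1/20$.*

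*(iv) There is an absolute constant $C$ such that, whenever $CL\tau^{-2}\log(N/L)\le m<N$, some $m\times N$ matrix has the following properties. For every $\Delta$, each $L$-sparse $x$ is the unique solution of (2.1) with $y=\Phi x$. If $|\Delta|\le m-2L$, Algorithm 1 converges to $x$ from every $w^0$.*

Proof: We first observe that a misleading pair arises from any $\eta\in\mathcal N$ and disjoint sets $T,\Delta$ with $|T|=L$, $\eta_T\ne0$, and

$$\tau\|\eta_\Delta\|_1+\|\eta_{(T\cup\Delta)^c}\|_1\le\tfrac{14}{15}\|\eta_T\|_1. \tag{4.11}$$

Indeed, let $p$ be nonzero exactly at the positions of $T$ where $\eta$ vanishes. Put $x:=\eta_T+p$ and $\zeta:=x-\eta$. Then $\|\zeta^\#\|_1\le\|p\|_1+\frac{14}{15}\|\eta_T\|_1$, which gives (4.10) when $p$ is small.

(i) Take $\eta$ and $T$ from Lemma 4.1 with $\lambda=\tau$. The set $\Delta:=\operatorname{supp}(\eta)\setminus T$ has at most $m$ elements and satisfies (4.11).

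If $5\le L<m$, let $\Delta$ instead contain the positions of the $m-L-1$ largest components outside $T$. At most two nonzero components remain, each of size at most $\|\eta_T\|_1/L$. The left side of (4.11) is then at most $(\frac12+\frac25)\|\eta_T\|_1$.

(ii) Apply Lemma 4.3 with $\lambda=\tau$ and $\theta=1/10$. Since $\frac56+\frac1{10}=\frac{14}{15}$, condition (4.11) holds. We may take $C_\delta=100c_\delta$.

(iii) Take $\zeta$ from (4.10). Any vector $z$ with $\|z^\#\|_1\le\|\zeta^\#\|_1+N+1$ satisfies

$$\|z-x\|_1\ge\|x^\#\|_1-\|z^\#\|_1\ge(1-0.94-0.01)\|x\|_1=\|x\|_1/20. \tag{4.12}$$

Choose $w_j^0:=\tau_j(\zeta_j^2+1)^{-1/2}$. Lemma 4.4(i) gives

$$\|(x^n)^\#\|_1\le J(\zeta,w^0,1)=f_1(\zeta)\le\|\zeta^\#\|_1+N,$$

so (4.12) applies to every iterate.

Now let $|\Delta|+L<m$. For almost every $h$, the vector $y=\Phi(x+h)$ lies outside the span of every set of $|\Delta|+L$ columns. Lemma 4.4(iii) then excludes $\varepsilon=0$, whatever $w^0$ is. Hence $\bar x=x^\varepsilon$ with $0<\varepsilon\le1$, and

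$$\|\bar x^\#\|_1\le f_\varepsilon(\zeta+h)\le\|\zeta^\#\|_1+1+N.$$

Apply (4.12) once more.

(iv) Use the two facts quoted in Chapter 1 with $K=L$ and $K'=\lceil81L\tau^{-2}\rceil$. With positive probability, a Gaussian matrix has the NSP of order $L$ with constant $\tau/3$. Almost surely, any $m$ of its columns are independent. Fix a matrix with both properties, and let $S:=\operatorname{supp}(x)$. For nonzero $\eta\in\mathcal N$,

$$\|(x+\eta)^\#\|_1-\|x^\#\|_1\ge\tau\|\eta_{S^c}\|_1-\|\eta_S\|_1\ge\tfrac23\tau\|\eta_{S^c}\|_1>0.$$

Thus $x$ is the unique solution of (2.1).

Suppose that Algorithm 1 produces $\varepsilon>0$. Put $\eta:=x^\varepsilon-x$ and $X:=\|(\eta_{S^c})^\#\|_1$. Since $|S|\le L$, Lemma 4.4(ii) gives $0<N\varepsilon\le X$. Stationarity of $x^\varepsilon$ gives

$$\sum_j\frac{\tau_jx_j^\varepsilon\eta_j}{((x_j^\varepsilon)^2+\varepsilon^2)^{1/2}}=0.$$

Outside $S$, we have $x_j^\varepsilon=\eta_j$. For every real $a$,

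$$|a|-\frac{a^2}{(a^2+\varepsilon^2)^{1/2}}\le\frac{|a|\varepsilon^2}{a^2+\varepsilon^2}\le\frac\varepsilon2.$$

Consequently $X/2\le X-N\varepsilon/2\le\|\eta_S\|_1\le X/3$, a contradiction.

Thus $\varepsilon=0$. The cluster point in Lemma 4.4(iii) differs from $x$ in at most $|\Delta|+2L\le m$ positions, so it equals $x$. By monotonicity, $f_{\varepsilon_n}(x^n)\to\|x^\#\|_1$. Every cluster point therefore solves (2.1), and $x^n\to x$. ∎

Our last result concerns the error estimate in Theorem 2(iii) of [14], with $k=L$. We write it with the weights applied to both vectors, as they are in its proof. Here the prior information is correct and the algorithm is arbitrary.

*Corollary 3. Let $A\ge1$, $0<\lambda:=A\tau\le1/100$, $N\ge L\lambda^{-2}$, and $M\ge C_\delta A^2(L\lambda^{-6})^{1+\delta}$ for some $0<\delta\le1$. Suppose that a map $D$ satisfies*

$$\|(z-D(\Phi z,\Delta))^\#\|_1\le A\,\sigma_L(z^\#) \tag{4.13}$$

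*for all $z$ and all $\Delta\subset\operatorname{supp}(z)$ with $|\Delta|\le M$. Then $m>10^{-6}Q(A\tau)$.*

Proof: Suppose not, and apply Lemma 4.3 with $\theta=1/(10A)$. Let $\mathbf 1_\Delta$ be the indicator vector of $\Delta$. For all small $a>0$, the vectors $a\mathbf 1_\Delta$ and $\eta+a\mathbf 1_\Delta$ have the same data, and both supports contain $\Delta$. Apply (4.13) to each, use the triangle inequality, and let $a\to0$. We obtain

$$\|\eta_T\|_1\le\|\eta^\#\|_1\le A\sigma_L(\eta^\#)\le\lambda\|\eta_\Delta\|_1+A\|\eta_{(T\cup\Delta)^c}\|_1\le\tfrac{14}{15}\|\eta_T\|_1.$$

This contradicts $\eta_T\ne0$. ∎

# CHAPTER 5: CONCLUSION

We have measured the cost of removing the assumption of correct prior information from the approach of [14]. Let $\tau\le1/100$ and $N\ge L\tau^{-2}$, and allow up to $M$ wrong positions, where $M\ge C_\delta(L\tau^{-6})^{1+\delta}$. The least number of measurements with which weighted $l_1$-minimization recovers all $L$-sparse signals then lies between

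$$10^{-6}\,\frac{L\log(N/L)}{\tau^2\log(1/\tau)}\qquad\text{and}\qquad C\,\frac{L\log(N/L)}{\tau^2}.$$

Ordinary $l_1$-minimization needs only $O(L\log(N/L))$ measurements. Additional measurements do compensate for wrong positions, as Miosso et al. [10] observed, but the worst-case increase is nearly quadratic in $1/\tau$ for every matrix.

Three questions remain. First, the factor $\log(1/\gamma)$ in Theorem 1 is necessary for some parameters, but we do not know whether it is necessary for large $K$. Second, we do not claim that the exponent 6 in the number of wrong positions is optimal. Third, for the particular initial weights of [14], we have proved failure under almost every small perturbation of the signal, and the case of exactly sparse data is open.

# REFERENCES

[1] Alon, N. Perturbed identity matrices have high rank: proof and applications, *Combinatorics, Probability and Computing, Vol. 18*, 3-15, 2009.

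[2] Aravkin, A.Y., Burke, J.V., and He, D. IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv:1910.07095, 2019.

[3] Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices, *Constructive Approximation, Vol. 28*, 253-263, 2008.

[4] Daubechies, I., DeVore, R., Fornasier, M., and Güntürk, C.S. Iteratively reweighted least squares minimization for sparse recovery, *Communications on Pure and Applied Mathematics, Vol. 63*, 1-38, 2010.

[5] Friedlander, M.P., Mansour, H., Saab, R., and Yılmaz, Ö. Recovering compressively sampled signals using partial support information, *IEEE Transactions on Information Theory, Vol. 58*, 1122-1134, 2012.

[6] Gluskin, E.D. The octahedron is badly approximated by random subspaces, *Functional Analysis and Its Applications, Vol. 20*, 11-16, 1986.

[7] Indyk, P. and Ružić, M. Near-optimal sparse recovery in the $L_1$ norm, *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 199-207, 2008.

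[8] Kümmerle, C., Mayrink Verdun, C., and Stöger, D. Iteratively reweighted least squares for basis pursuit with global linear convergence rate, *Advances in Neural Information Processing Systems, Vol. 34*, 2021.

[9] Mansour, H. and Saab, R. Recovery analysis for weighted $\ell_1$-minimization using a null space property, arXiv:1412.1565, 2014.

[10] Miosso, C.J., von Borries, R., Argaez, M., Velazquez, L., Quintero, C., and Potes, C.M. Compressive sensing reconstruction with prior information by iteratively reweighted least-squares, *IEEE Transactions on Signal Processing, Vol. 57 no. 6*, 2009.

[11] Nelson, J., Nguyễn, H.L., and Woodruff, D.P. On deterministic sketching and streaming for sparse recovery and norm estimation, *Linear Algebra and its Applications, Vol. 441*, 152-167, 2014.

[12] Pisier, G. Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980-1981.

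[13] Pisier, G. A new approach to several results of V. Milman, *Journal für die reine und angewandte Mathematik, Vol. 393*, 115-131, 1989.

[14] Popov, D. *Iteratively Reweighted Least Squares Minimization with Prior Information: A New Approach*, M.S. thesis, University of Central Florida, 2011.
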